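# A balance identity gives the large-size cooperation thresholds of conjoined societies

Claude

*Autonomous unpublished manuscript*

**Abstract. Cliques, stars, rich clubs and complete bipartite graphs do not favor cooperation, but they can do so once they are linked by a few ties. Fotouhi, Momeni, Allen and Nowak established this for the donation game under death-birth updating and weak selection, by solving a separate linear system for each topology. Here we derive their leading-order critical benefit-to-cost ratios by hand from one identity for meeting times. The limit is that of large groups, with the connection pattern and any core size held fixed. The largest system we solve has two unknowns. The argument also proves their formula for two cliques joined by a chain of any fixed length, which they obtained numerically for chains of more than two brokers.**

## 1. Introduction

Whether costly help spreads through a population depends on who interacts with whom [2–4]. Fotouhi, Momeni, Allen and Nowak [1] showed that groups in which it cannot spread may be linked into a society in which it can. They also determined how the benefit needed for this depends on group size.

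We use their model. Individuals occupy the nodes of a connected simple graph. A cooperator pays a cost of 1 to give a partner a benefit $b$, and a defector does nothing. Payoffs are averaged over neighbors. At each step, a random individual copies a neighbor chosen with probability proportional to $1+\delta\cdot\text{payoff}$, and we take $\delta\to0$.

Allen et al. [2] expressed the outcome through a critical ratio $b^*$, built from the meeting times of two random walkers. When $b^*$ is positive, cooperation is favored above it. When $b^*$ is negative, the graph favors spite. When it is infinite, no benefit suffices.

The derivation in [1] lists the symmetry classes of node pairs in each graph, solves for all their meeting times, and expands the result. The system has 16 unknowns for a hierarchy of cliques and 19 for two rich clubs, and the solution for a ring of cliques fills about a page. We instead sum the equations over whole groups. The links inside a group cancel, and only the few links between groups remain.

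Several ingredients have precedents. The sum over the entire graph, Eq. (4) below, is known [2], and it underlies a mean-field approximation of $b^*$ in [5]. McAvoy [6] extends the meeting-time equations to the diagonal, as we do, to obtain a fast algorithm. Separating fast motion within groups from slow motion between them is a familiar idea in population genetics [7] and for the voter model on two cliques [8, 9]. Weakly coupled islands are treated in [10], and some conjoined stars already appear in [2]. Our contribution is to apply the sum group by group, with controlled errors, so that all the families follow from one calculation.

Each group has one *gate* node, which carries all its external links. Nodes outside the groups are *brokers*. As group sizes grow, we hold fixed the number of groups, the brokers, their links and any core size. Theorems 1–4 contain the analytical results of Sections 2–5 of [1] in this limit. The Methods section derives the identity, and the Supplementary Information completes the proofs.

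## 2. Cohesive communities

We begin with groups in which everyone is linked to everyone.

**Theorem 1.** A clique of $n\ge3$ nodes has $b^*=-(n-1)$. For conjoined cliques of size $n\to\infty$, the following values hold up to a factor $1+O(1/n)$.

| | Connection scheme | $b^*$ |
|---|---|---|
| (a) | Two gates linked directly | $n^2$ |
| (b) | Two gates linked through one broker | $2n^2/5$ |
| (c) | Two gates linked through a chain of $L\ge2$ brokers | $\dfrac{4n}{L-1}$ |
| (d) | Two gates linked through a broker with $\ell\ge1$ leaves | $\dfrac{(\ell+2)(\ell+5)}{\ell(\ell+3)}\,n$ |
| (e) | $m\ge3$ gates linked to one broker | $\dfrac{m}{m-2}\,n$ |
| (f) | $m\ge3$ gates linked in a ring, or any connected pattern | $\dfrac{m}{m-2}\,n$ |
| (g) | A root linked to $q\ge2$ brokers, each linked to $q$ gates of its own | $\dfrac{q^2(2q^2+q+1)}{2q^4+q^3+3q^2-6q-4}\,n$ |

In case (a), $b^*$ is positive and finite for every $n\ge2$.

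## 3. Star-like structures

For stars, with the hubs as gates, the threshold stays bounded.

**Theorem 2.** A star with at least two leaves has $b^*=\infty$. For conjoined stars, $b^*$ has the following limits as $n\to\infty$.

| | Connection scheme | $\lim b^*$ |
|---|---|---|
| (a) | Stars with $n$ and $\alpha n$ leaves ($\alpha>0$ fixed), linked directly | $\dfrac{8+\alpha+1/\alpha}{4}$ |
| (b) | The same stars, linked through a chain of $L\ge1$ brokers | $\dfrac{8+2L+\alpha+1/\alpha}{L+3}$ |
| (c) | $m\ge2$ stars with $n$ leaves each, linked to one broker | $2+\dfrac1{m-1}$ |
| (d) | $m\ge2$ stars with $n$ leaves each, linked in a ring, or any connected pattern | $\dfrac{3m-1}{2m-2}$ |
| (e) | A star with $n$ leaves, linked to $m\ge2$ stars with $n'$ leaves each, where $n'/n\to\alpha\in(0,\infty]$ | $\dfrac32+\dfrac{(1+\alpha)(1+m\alpha)}{2m\alpha\,(2+(m-1)\alpha)}$ |

For $\alpha=\infty$, the last entry means $\frac32+\frac1{2(m-1)}$.

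If we then let $m$ grow, the limits in (d) and (e) approach $3/2$. The ring in (d) and the tree in (e) have limiting average degree 2, which exceeds this threshold. These are the "super-promoters" of [1].

## 4. The rich club

A rich club consists of a clique of $r$ core nodes, each linked to all of $n\ge1$ mutually unlinked peripheral nodes.

**Theorem 3.** A rich club with $r\ge2$ has $b^*<0$. If two identical rich clubs are joined by one link between core nodes, then $b^*\to4r-\frac32$ as $n\to\infty$ with $r$ fixed.

## 5. Bipartite structures

Removing the links inside the core gives the complete bipartite graph $K_{r,n}$.

**Theorem 4.** A complete bipartite graph with at least three nodes has $b^*=\infty$. Two copies of $K_{n,n}$ joined by one link have $b^*=2n-1+O(1/n)$. Two copies of $K_{r,n}$ joined by one link between their sides of size $r$ have $b^*\to4r-\frac32$ as $n\to\infty$ with $r$ fixed.

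## 6. Discussion

The proof explains why different topologies share a threshold. Without brokers, the leading term for identical groups depends on the number of groups and not on the pattern of links. Links inside a small core fall into the error term, so rich clubs and unbalanced bipartite graphs agree. For two cliques, the leading term of the denominator of $b^*$ cancels unless some brokers are adjacent to each other. This is why a second broker reduces the growth from quadratic to linear.

The method bypasses the exact finite-size expressions from which [1] extracted these limits, and it does not reproduce them. We also do not treat the further variants in the supplement of [1], or its numerical studies of random and empirical networks.

## 7. Methods

Let $\Gamma_x$ be the set of neighbors of $x$, and $k_x$ its degree. Write $v(A)=\sum_{x\in A}k_x$, and let $W$ be the sum of all degrees.

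Place walkers at $x$ and $y$. At each step, a fair coin picks one of them to move to a random neighbor. Their expected meeting time satisfies $\tau_{xx}=0$ and

$$
\tau_{xy}=1+\frac1{2k_x}\sum_{z\in\Gamma_x}\tau_{zy}+\frac1{2k_y}\sum_{z\in\Gamma_y}\tau_{xz}\qquad(x\ne y).\tag{1}
$$

Define

$$
S_x=\sum_{y\in\Gamma_x}(1+\tau_{xy}),\qquad p_x=\frac1{k_x}\sum_{y\in\Gamma_x}\frac1{k_y}.
$$

We quote two published results. The first, from [2], is also the starting point of [1]. To first order in $\delta$, the fixation probability of a randomly placed cooperator, minus that of a defector, is a positive multiple of $bD-U$, where

$$
U=\sum_xS_x-2W,\qquad D=\sum_xp_xS_x-2W.\tag{2}
$$

Thus $b^*=U/D$.

The second is Aldous's bound [11]. For two independent copies of a finite irreducible reversible chain in continuous time, the expected meeting time is at most a universal constant times the largest expected hitting time. Walkers that each jump at rate $1/2$ have expected meeting time $\tau_{xy}$. A single walker returns to $y$ in $W/k_y$ steps on average, so it reaches $y$ from any neighbor in at most $W$ expected steps. Hence **every $\tau_{xy}$ is $O(W)$ on graphs of bounded diameter.**

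Meeting times obey the triangle inequality $\tau_{xz}\le\tau_{xy}+\tau_{yz}$. To see this, run coalescing walkers from $x,y,z$ in continuous time. Once the second has merged with each of the others, the first and third have merged.

**The balance identity.** For all $x,y$,

$$
k_y\sum_{z\in\Gamma_x}(\tau_{xy}-\tau_{zy})+k_x\sum_{z\in\Gamma_y}(\tau_{xy}-\tau_{xz})=2k_xk_y-2k_xS_x\,\mathbf 1_{x=y}.
$$

For $x\ne y$ this is Eq. (1), and for $x=y$ it is the definition of $S_x$. Now sum over $x\in A$ and $y\in B$. Links inside $A$ cancel in the first term, and links inside $B$ cancel in the second. We obtain

$$
F(A,B)+F(B,A)=2v(A)v(B)-2\sum_{x\in A\cap B}k_xS_x,\tag{3}
$$

where

$$
F(A,B)=\sum_{x\in A}\ \sum_{z\in\Gamma_x\setminus A}\ \sum_{y\in B}k_y(\tau_{xy}-\tau_{zy}).
$$

Taking $A$ and $B$ to be the whole graph gives the sum rule

$$
\sum_xk_xS_x=W^2.\tag{4}
$$

# Supplementary Information

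## S1. Single groups

By Eq. (4),

$$
U=\sum_x\Big(1-\frac{2k_x}{W}\Big)S_x,\qquad D=\sum_x\Big(p_x-\frac{2k_x}{W}\Big)S_x.
$$

Every $S_x$ is positive. With at least three nodes we have $U>0$, because $k_x\le W/2$ always holds and is strict for some node. It remains to compare $p_x$ with $2k_x/W$.

- **Clique.** Here $p_x=1/(n-1)$ and $2k_x/W=2/n$, so $b^*=-(n-1)$.
- **Complete bipartite graph, including the star.** Both quantities equal the reciprocal of the size of the side containing $x$, so $D=0$.
- **Rich club with $r\ge2$.** The core degree is $K=n+r-1>n$, so $W=r(K+n)<2rK$ and $2k_x/W>k_x/(rK)$. On the core this bound is $1/r\ge p_x$, since all degrees are at least $r$. On the periphery it is $1/K=p_x$. So $D<0$.

The same comparison proves the last sentence of Theorem 1. For two directly linked cliques, put $w=W/2=n^2-n+1$. A gate has $p_x=(n+1)/n^2>n/w$, because $(n+1)w=n^3+1$. Any other node has $p_x=(w-2)/[n(n-1)^2]>(n-1)/w$, because $w(w-2)=n^2(n-1)^2-1>n(n-1)^3$. So $D>0$.

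## S2. Steps common to all conjoined graphs

Let $\mathcal G$ be the set of gates and $\mathcal B$ the set of brokers. The broker's leaves in Theorem 1(d) and the root in Theorem 1(g) count as brokers. Gates and brokers form a fixed connected graph, the *skeleton*. The groups are of one of two kinds.

- **Dense.** All groups are cliques of size $n$, or all are copies of $K_{n,n}$.
- **Cored.** Group $i$ has $r$ core nodes, including its gate. Each is linked to all of $n_i$ mutually unlinked peripheral nodes, and links inside the core are arbitrary. Here we set $n=\min_i n_i$. Stars are the case $r=1$.

We write $f\approx g$ for $f-g=O(W/n)$. Constants depend only on the skeleton and on $r$. The diameter is bounded, so all meeting times are $O(W)$.

**Lemma 1.** If $x$ and $y$ lie in the same group, then $\tau_{xy}\approx0$.

*Proof.* Put $s=1$ for a cored group and $s=n$ for a dense one. Two walkers in the group meet within two steps with probability at least $c/s$, for a constant $c>0$. This is clear in a clique. Any other group has two completely linked sides. Walkers on the same side move to opposite sides in one step with probability $1-O(1/n)$. When they are on opposite sides, one of them has degree $O(s)$ and can step onto the other.

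Run the walkers for $2s$ steps, stopping if they meet or if one leaves the group. The probability that neither happens is at most $(1-c/s)^s\le e^{-c}$.

The expected number of moves made from the gate is $O(1)$. This is trivial for $s=1$, and in a dense group each step arrives at the gate with probability $O(1/n)$. Each move from the gate leaves the group with probability $O(1/n)$. The largest meeting time $\mu$ within the group therefore satisfies

$$
\mu\le2s+e^{-c}\mu+O(1/n)\cdot O(W).
$$

Since $s=O(W/n)$, the claim follows. ∎

For a skeleton node $i$, let $A_i$ be its group if $i$ is a gate, and $\{i\}$ if it is a broker. Let $v_i=v(A_i)$, and let $H_i$ be its set of skeleton neighbors. Define

$$
T_i=\sum_{l\in H_i}\tau_{il},\qquad T=\sum_{i\in\mathcal G}T_i,\qquad \Delta_{ij}=\sum_{l\in H_i}(\tau_{ij}-\tau_{lj}).
$$

For a broker, $S_i=T_i+O(1)$.

**Lemma 2.** For every gate $j$,

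$$
\sum_{x\in A_j}k_xS_x=v_j\big(v_j+T_j+O(W/n)\big),\tag{5}
$$

$$
\Delta_{ij}\approx\begin{cases}0&\text{if $i$ is a broker,}\\ v_j&\text{if $i\ne j$ and a graph symmetry exchanges $A_i$ and $A_j$.}\end{cases}\tag{6}
$$

Moreover,

$$
\sum_{j\in\mathcal G}v_jT_j=W^2-\sum_{j\in\mathcal G}v_j^2+O(W^2/n).\tag{7}
$$

In particular, $m$ identical groups have $T\approx(m-1)W$, whatever the skeleton.

*Proof.* The links leaving $A_i$ are the skeleton links at $i$. By Lemma 1 and the triangle inequality, $\tau_{ly}\approx\tau_{lj}$ for all $y\in A_j$ and all $l$. Hence

$$
F(A_i,A_j)=v_j\big(\Delta_{ij}+O(W/n)\big).
$$

Insert this into Eq. (3). The case $i=j$ gives (5), since $\Delta_{jj}=-T_j$. If $i$ is a broker, then $v_i=O(1)$ and $F(A_j,A_i)=O(W)$, and dividing by $v_j\ge n$ gives the first case of (6). In the second case, the two $F$ terms are equal.

Adding (5) over the gates and using (4) gives (7), because the brokers contribute only $O(W)$ to (4). For identical groups, substitute $v_j=W/m+O(1)$. ∎

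**Lemma 3.** Let two groups with degree sums $v$ and $v'$ be joined through a chain of $L\ge0$ brokers. Number the skeleton nodes $0,\dots,L+1$, and put $t=2vv'/(v+v')$. Then $\tau_{ij}\approx t\,|i-j|$. Consequently $T\approx2t$, and for $L\ge1$,

$$
\sum_{i\in\mathcal B}T_i\approx2Lt,\qquad\sum_{i\in\mathcal B}p_iT_i\approx(L-1)t.\tag{8}
$$

*Proof.* Let $t_0=\tau_{0,L+1}/(L+1)$. By (6), the meeting time with either gate has second differences $\approx0$ along the chain. So $\tau_{ij}\approx t_0|i-j|$ whenever $i$ or $j$ is a gate.

From two brokers, run the walkers until they meet or one reaches a gate. This takes $O(1)$ expected steps, during which their distance is a bounded martingale. By optional stopping, the same estimate holds for these pairs.

Equation (7) now reads $(v+v')t_0=2vv'+O(W^2/n)$, so $t_0\approx t$. Finally, each link between two brokers contributes $1/4$ to $p_i$ at both ends, so $\sum_{\mathcal B}p_i=(L-1)/2+O(1/n)$. ∎

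## S3. Stars, rich clubs and unbalanced bipartite graphs

In a cored group, let $C_i$ and $P_i$ be the sums of $S_x$ over the core and over the periphery. Each link between core and periphery contributes equally to both. The remaining links contribute only to $C_i$. Hence $P_i\le C_i$, and Lemma 1 gives $P_i\approx C_i-T_i$.

The left side of (5) is therefore $(n_i+O(1))C_i$. Since $v_i=2rn_i+O(1)$, we get

$$
C_i\approx2r(v_i+T_i).
$$

Also, $p_x=1/r+O(1/n)$ on the core and $p_x=O(1/n)$ on the periphery. Substituting into Eq. (2),

$$
U\approx(4r-2)W+(4r-1)T+\sum_{i\in\mathcal B}T_i,\qquad D\approx2T+\sum_{i\in\mathcal B}p_iT_i.\tag{9}
$$

**Identical groups without brokers.** Here $T\approx(m-1)W$, so

$$
b^*\to\frac{4r-1}{2}+\frac{2r-1}{m-1}.
$$

Setting $r=1$ gives Theorem 2(d). Setting $m=2$ gives the value $4r-\frac32$ in Theorems 3 and 4.

**Two stars.** By Lemma 3, $U\approx2W+(6+2L)t$. Likewise $D\approx4t$ for $L=0$, and $D\approx(L+3)t$ for $L\ge1$. Since $2W/t\to2+\alpha+1/\alpha$, Theorem 2(a) and (b) follow.

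**Star of stars.** The broker has $T_i=T$ and $p_i=O(1/n)$. Thus $U\approx2W+4T$ and $D\approx2T$, with $T\approx(m-1)W$. This gives Theorem 2(c).

**Imperfect star of stars.** Let $v_0$ and $v_1$ be the degree sums of the central star and of an outer star. By symmetry, all $m$ skeleton links have the same meeting time, namely $T/(2m)$. Equation (7) gives

$$
T\approx\frac{2mv_1\big(2v_0+(m-1)v_1\big)}{v_0+v_1}.
$$

Since $v_1/v_0\to\alpha>0$ and $m\ge2$, this is of order $W=v_0+mv_1$. By (9), $b^*=\frac32+W/T+o(1)$, which is Theorem 2(e).

## S4. Cliques and balanced bipartite graphs

Let $M$ be the total number of nodes in the dense groups. Let $k$ be the degree of a *commoner*, meaning a group member other than the gate. Then $W=Mk+O(1)=O(n^2)$, and Lemma 1 shows that every $S_x$ is $O(n^2)$. Use Eq. (4) to rewrite Eq. (2) as

$$
U=\frac{W^2}{k}-2W+\sum_x\Big(1-\frac{k_x}{k}\Big)S_x,\qquad D=\frac{W^2}{k^2}-2W+\sum_x\Big(p_x-\frac{k_x}{k^2}\Big)S_x.
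$$

For a gate $x$, let $\beta_x$ be the sum of $1/k_l$ over adjacent brokers $l$. The coefficients are then as follows.

| Node | $1-k_x/k$ | $p_x-k_x/k^2$ |
|---|---|---|
| Commoner | $0$ | $O(n^{-3})$ |
| Gate | $O(n^{-1})$ | $\beta_x/n+O(n^{-2})$ |
| Broker | $1+O(n^{-1})$ | $p_x+O(n^{-2})$ |

There are $O(n)$ commoners and $O(1)$ other nodes. Therefore

$$
\begin{aligned}
U&=Mk(M-2)+\sum_{i\in\mathcal B}T_i+O(n),\\
D&=M(M-2k)+\sum_{i\in\mathcal B}p_iT_i+\frac1n\sum_{i\in\mathcal G}\beta_iS_i+O(1).
\end{aligned}\tag{10}
$$

### S4.A. No brokers

The sums in (10) vanish, leaving

$$
b^*=\frac{k(M-2)+O(1)}{M-2k+O(1/n)}.
$$

Up to the error terms, this is the known formula for regular graphs [4]. For $m$ cliques, $M=mn$ and $k=n-1$, so $M-2k=(m-2)n+2$. This gives Theorem 1(a) and (f). For two copies of $K_{n,n}$, we have $M=4n$ and $k=n$. This gives $2n-1+O(1/n)$ and completes Theorem 4.

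### S4.B. Cliques linked to one broker

Let $m\ge2$. By Lemma 2 and symmetry, each gate has $T_i\approx(m-1)n^2$. The broker has $T_i\approx m(m-1)n^2$ and $p_i=1/n$.

We also need $S_i$ at a gate. Let $a$ be the meeting time of two commoners in one clique, and $e$ that of a commoner and its gate. Gates and the broker contribute $O(n^3)$ to (4), so a commoner has $S_x=mn^2+O(n)$. By Lemma 1 this means $a=mn+O(1)$.

Equation (1) for two commoners reads $2a=n-1+e$, so $e=(2m-1)n+O(1)$. Thus a gate has $S_i\approx ne+T_i\approx(3m-2)n^2$, and its $\beta_i$ is $1/m$. Equation (10) becomes

$$
U=m^2n^3+O(n^2),\qquad D=m(m-2)n^2+(m^2+4m-2)n+O(1).
$$

The case $m=2$ is Theorem 1(b), and $m\ge3$ is Theorem 1(e).

### S4.C. Cliques with adjacent brokers

Put $\Theta=n^{-2}\sum_{\mathcal B}p_iT_i$. For $m$ cliques, Eq. (10) gives

$$
b^*=\frac{m^2n+O(1)}{m(m-2)+\Theta+O(1/n)}.\tag{11}
$$

In this subsection we measure meeting times in units of $n^2$, and equalities hold up to $O(1/n)$. In these units each clique has $v_i=1$, and the constant term of Eq. (1) is negligible.

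**Chain.** Lemma 3 gives $t=1$ and $\Theta=L-1$. With $m=2$, this proves Theorem 1(c).

**Broker with leaves.** Let $g$ be a gate, $h$ the central broker, and $f,f'$ distinct leaves. Lemma 2 and symmetry give $\tau_{gh}=1$, and (6) gives $\tau_{gf}=1$. Write $\sigma=\tau_{hf}$. Equation (1) gives $\tau_{ff'}=\sigma$ and

$$
2(\ell+2)\sigma=(\ell-1)\sigma+2,
$$

so $\sigma=2/(\ell+5)$. Since $p_h=\ell/(\ell+2)$ and $p_f=1/(\ell+2)$,

$$
\Theta=\frac{\ell\,(\ell\sigma+2)+\ell\sigma}{\ell+2}=\frac{4\ell(\ell+3)}{(\ell+2)(\ell+5)}.
$$

With $m=2$, this proves Theorem 1(d).

**Hierarchy.** Let $o$ be the root, $u$ and $u'$ distinct middle brokers, and $j$ a gate below $u$. Fix a skeleton link, and sum (6) over all skeleton nodes $i$ on the side away from $j$. The sum telescopes. It shows that the meeting time with $j$ increases across the link by the number of gates beyond it. Hence

$$
\tau_{uj}=q^2-1,\qquad\tau_{oj}=2q^2-q-1,\qquad\tau_{u'j}=2q^2-1.
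$$

Equation (1) for the two remaining pairs is

$$
2\tau_{ou}=\frac{q-1}{q}\,\tau_{uu'}+\frac{q}{q+1}\,\tau_{oj},\qquad(q+1)\,\tau_{uu'}=\tau_{ou}+q\,\tau_{u'j}.
$$

Eliminating $\tau_{uu'}$ gives

$$
\tau_{ou}=\frac{q(q-1)(4q^2+q-1)}{2q^2+q+1}.
$$

We have $p_o=1/(q+1)$ and $p_u=1/[q(q+1)]$. Also $T_o=q\tau_{ou}$ and $T_u=\tau_{ou}+q(q^2-1)$. Therefore

$$
\Theta=p_oT_o+q\,p_uT_u=\tau_{ou}+q(q-1)=\frac{2q^2(q-1)(3q+1)}{2q^2+q+1}.
$$

Inserting this and $m=q^2$ into (11) proves Theorem 1(g). This completes the proof of Theorems 1–4. ∎
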